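# Nonpolyhedral Control Constraints and Improvement Beyond All Orders by Periodic Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—The generalized Π test uses second derivatives to show that periodic control improves on a steady state, and it allows any convex control constraint set. We show that in this generality no tests of higher order can complete it. Let $K$ be any closed convex semialgebraic cone that is not polyhedral. There is a normal problem with control set $\mathbb R^2\times K$, stable linear dynamics, polynomial cost, and the strengthened Legendre condition, in which periodic control improves performance but no finite Taylor expansion of the data reveals this. With $N$ copies of $K$, $N+1$ free inputs, and a cost polynomial in averages, the best improvement at amplitude $\epsilon$, over all periods, is the reciprocal of an $N$-fold exponential in $\epsilon^{-2}$. Conversely, suppose that the control set is polyhedral, the data are analytic, the period is fixed and nonresonant, and every multiplier satisfies the strengthened Legendre condition. Then the improvement is zero or comparable to a rational power of $\epsilon$. An example shows that this fails if a single abnormal multiplier is exempted from the Legendre condition.

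## I. INTRODUCTION

Suppose that the process

$$\dot x(t)=f(x(t),u(t)),\qquad u(t)\in U_c,$$

is operated with period $\tau$ and is judged by

$$J=g_0\left(\frac1\tau\int_0^\tau \tilde f(x(t),u(t))\,dt\right).$$

The problem is *locally proper* at an optimal steady state if arbitrarily small oscillations about that state lower $J$. Two questions arise: how small can the gain be, and can it always be found by differentiating the data sufficiently often?

The standard sufficient condition for local properness is the Π test [1], [2]. Bernstein [3] extended it to abnormal problems and to steady controls on the boundary of an arbitrary convex set. Related criteria treat smooth control constraints [4], singular problems [5], and nearly undamped modes [6]. When the second variation is only semidefinite, one would expect a test of some higher order to succeed, at least for analytic data satisfying the strengthened Legendre condition. For the steady-state problem with a semialgebraic control set, finite-dimensional theory does show that any gain is at least a power of the amplitude.

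The present paper shows that the periodic problem behaves differently, and that the shape of the control set is responsible. For closed convex semialgebraic cones, under the hypotheses of Corollary 4.1, tests of finite order detect every improvement at a fixed period exactly when the cone is polyhedral. The circular cone, which describes friction and thrust-pointing constraints, already defeats them all. The counterexamples are normal and stable, and their upper bounds hold for all periods at once.

The closest earlier work concerns value functions. Trélat [7] proved subanalyticity for analytic control-affine systems with quadratic cost and unconstrained controls in the absence of abnormal minimizers. Agrachev, Bonnard, Chyba, and Kupka [8] found exponentially small terms in the Martinet sphere, produced by elliptic integrals that degenerate near an abnormal geodesic. Here the small terms occur without abnormality. They come from logarithms in integrals of semialgebraic functions, a phenomenon studied in general by Comte, Lion, and Rolin [9]. The question of recognition by finitely many derivatives was raised for local controllability by Agrachev [10]. Our polyhedral result relies on a switching bound of the kind proved by Sussmann [11] and extended by Shen [12]. We prove the version needed but do not claim that bound as new.

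Section II formulates the problem. Section III treats polyhedral control sets, and Section IV gives the main results, which concern nonpolyhedral sets. Two examples appear in Section V and concluding remarks in Section VI. Appendix A contains the switching bound. Appendices B and C prove the results of Sections III and IV.

## II. NOTATION AND PROBLEM FORMULATION

The Euclidean norm is $|\cdot|$, and $\langle\phi\rangle\triangleq\tau^{-1}\int_0^\tau\phi(t)\,dt$. The letters $c,C$ denote positive constants that do not depend on $\epsilon$ or on the process. The $N$-fold iterate of $\exp$ is $\exp_N$. We use the problem formulation of [3].

### Optimal Periodic Control Problem (OPC)

Minimize $J=g_0(y)$ over periods $\tau>0$ and processes satisfying

$$\dot x=f(x,u),\quad x(0)=x(\tau),\quad u(t)\in U_c,\quad y=\langle\tilde f(x,u)\rangle, \tag{2.1}$$

$$g_i(y)\le0\quad(1\le i\le j),\qquad h(y)=0\in\mathbb R^k. \tag{2.2}$$

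Fixing the period gives OPC($\tau$). Allowing only constant processes gives the optimal steady-state problem OSS.

We assume that the origin is a local minimum of OSS, that $\tilde f(0,0)=0$, and that $g\triangleq(g_0,\dots,g_j,h)$ vanishes at $0$. The *amplitude* of a process is $\|x\|_\infty+\|u\|_\infty$. Define

$$\Delta_\tau(\epsilon)\triangleq\sup\{-J:\ \text{(2.1), (2.2) hold, amplitude}\le\epsilon\},\qquad \Delta(\epsilon)\triangleq\sup_{\tau>0}\Delta_\tau(\epsilon).$$

Thus OPC is locally proper when $\Delta(\epsilon)>0$ for every $\epsilon>0$, and similarly for OPC($\tau$).

*Definition 2.1:* The improvement is *detectable at order $\nu$* if $\Delta(\epsilon)>0$ for all $\epsilon>0$ in every problem that has the same $U_c$ and whose $C^\infty$ data have the same Taylor polynomials of degree $\nu$ at the origin.

Any valid test that uses derivatives of order at most $\nu$ can succeed only in such cases. The test of [3, Theorem 5.1] has $\nu=2$.

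Let $A\triangleq f_x(0,0)$. The period is *nonresonant* if

$$\det(e^{A\tau}-I)\ne0, \tag{2.3}$$

which implies $\det A\ne0$. For $\alpha\in\mathbb R^{1+j+k}$ put

$$\mu(\alpha)\triangleq g'(0)^T\alpha,\qquad \lambda(\alpha)\triangleq-(A^T)^{-1}\tilde f_x(0,0)^T\mu(\alpha).$$

Let $L_u(\alpha)$ and $L_{uu}(\alpha)$ be the control derivatives of $\lambda(\alpha)^Tf+\mu(\alpha)^T\tilde f$ at the origin. The set of multipliers is

$$\mathfrak M\triangleq\{\alpha:\ |\alpha|=1,\ \alpha_0,\dots,\alpha_j\ge0,\ L_u(\alpha)u\ge0\ \text{for all }u\in U_c\}.$$

A multiplier is abnormal if $\alpha_0=0$. The *strengthened Legendre condition* is

$$L_{uu}(\alpha)\ \text{is positive definite for every }\alpha\in\mathfrak M. \tag{2.4}$$

A set or function is *definable* if it is described by a first-order formula over $\mathbb R$ involving polynomials and analytic functions restricted to compact boxes. We use the following result [13]: a definable function on $(0,\epsilon_0)$ either vanishes near $0$ or is asymptotic, as $\epsilon\downarrow0$, to a nonzero multiple of $\epsilon^r$ with $r$ rational.

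## III. POLYHEDRAL CONTROL CONSTRAINTS

We first give the positive result against which the counterexamples are to be measured. Side constraints and abnormal multipliers are allowed.

**Theorem 3.1:** Suppose that $f,\tilde f,g$ are analytic, $U_c$ is a closed polyhedron, and (2.3) and (2.4) hold. Then either $\Delta_\tau(\epsilon)=0$ for small $\epsilon$, or there is a rational $r\ge1$ such that, for small $\epsilon$,

$$c\epsilon^r\le\Delta_\tau(\epsilon)\le C\epsilon^r. \tag{3.1}$$

**Corollary 3.1:** If, in addition, $j=k=0$ and OPC($\tau$) is locally proper, then the improvement is detectable at every order $\nu\ge r$.

*Remark 3.1:* A set $\{u:w(u)\ge0\}$, as in [4], becomes locally polyhedral after an analytic change of control variables, provided that $w$ is analytic and the active gradients are independent. Theorem 3.1 then applies if (2.4) holds in the new variables.

## IV. NONPOLYHEDRAL CONTROL CONSTRAINTS

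Call a problem *elementary* if it has the following properties:

- There are no side constraints ($j=k=0$).
- The dynamics are $f=Ax+Bu$, with $A$ Hurwitz and $(A,B)$ controllable.
- The functions $\tilde f$ and $g_0$ are polynomials.
- The origin is a strict local minimum of OSS, and (2.4) holds.

An elementary problem is normal, and all its periods are nonresonant. It satisfies every hypothesis of Corollary 3.1 concerning the data and the period.

**Theorem 4.1:** Let $K$ be a closed convex semialgebraic cone that is not polyhedral. There is an elementary problem with four states, $U_c=\mathbb R^2\times K$, and ordinary average cost $J=\langle\tilde f\rangle$ such that, for small $\epsilon$,

$$\exp(-C\epsilon^{-4})\le\Delta_{2\pi}(\epsilon)\le\Delta(\epsilon)\le\exp(-c\epsilon^{-4}). \tag{4.1}$$

For every $\nu$, one can add to $\tilde f$ a homogeneous polynomial of degree greater than $\nu$ so that OPC is no longer locally proper.

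Together with Section III, this gives a characterization.

**Corollary 4.1:** Let $K$ be a closed convex semialgebraic cone. Consider all locally proper problems OPC($\tau$) with analytic data, $U_c=\mathbb R^2\times K$, and $j=k=0$ that satisfy (2.3) and (2.4). The following are equivalent.

1. $K$ is polyhedral.
2. In each such problem, $\Delta_\tau(\epsilon)$ is at least a power of $\epsilon$ for small $\epsilon$.
3. In each such problem, the improvement is detectable at some finite order.

One might hope to replace the power law by an exponential lower bound. The next result excludes this, as well as any iterated exponential of fixed height. It also applies to sets that are not cones.

**Theorem 4.2:** Let $W$ be a closed convex semialgebraic set containing $0$ whose tangent cone at $0$ is not polyhedral, and let $N\ge1$. There is an elementary problem with $2N+2$ states and $U_c=\mathbb R^{N+1}\times W^N$ such that, for small $\epsilon$,

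$$\frac1{\exp_N(C\epsilon^{-2})}\le\Delta_{2\pi}(\epsilon)\le\Delta(\epsilon)\le\frac1{\exp_N(c\epsilon^{-2})}. \tag{4.2}$$

For every $\nu$, one can add to $g_0$ a monomial of degree greater than $\nu$ so that OPC is no longer locally proper.

Both constructions use copies of the damped oscillator

$$\dot x_{i1}=x_{i2},\qquad \dot x_{i2}=-x_{i1}-x_{i2}+v_i, \tag{4.3}$$

where $v_i$ is a free input. Put

$$d_i\triangleq v_i-x_{i2},\qquad \delta^2\triangleq\sum_i\langle d_i^2\rangle. \tag{4.4}$$

When $d_i=0$, the state $x_i$ moves on a circle with unit angular speed. The cost contains $\delta^2$, so circles of any radius cost nothing while other motions are penalized.

The constrained control tracks a signal that passes the vertex of the cone at a small relative distance $b$. The response is bounded, but its averages contain a power of $b$ multiplied by $\log(1/b)$. The cost is arranged so that a gain is possible only when this logarithm exceeds a negative power of the amplitude. Theorem 4.2 chains $N$ such requirements.

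## V. EXAMPLES

*Example 5.1:* Let $K=\{w\in\mathbb R^3:w_3\ge(w_1^2+w_2^2)^{1/2}\}$. Take two oscillators (4.3), write $a=|x_0|$ and $b=|x_1|^2$, and let $J=\langle\tilde f\rangle$ for the polynomial

$$\tilde f=d_0^2+d_1^2+\big|w-b^3(2x_{01}x_{02},\,ba^2,\,ba^2)\big|^2-a^4b^6\Big(\frac14-\frac{2b}\pi+b^2\Big)+b^9 .$$

The squared distance from $(\sin t,b,b)$ to $K$ is $\frac12\sin^2t+b^2-b(\sin^2t+b^2)^{1/2}$. Its mean over $t$ is

$$\frac14-\frac{2b}\pi+b^2-\frac{b^3}\pi\log\frac1b+O(b^3).$$

This is expansion (C.1) with $e_1=(1,0,0)$ and $e_2=(0,1,1)$. The proof of Theorem 4.1 uses no other property of these vectors, so its conclusions hold for this problem.

*Example 5.2:* We show that (2.4) must cover the abnormal multipliers, even when the controls are unconstrained. The use of periodicity to produce integers goes back to Adler [14].

Let $\chi:\mathbb N\to\mathbb N$ be computable and nondecreasing. Every recursively enumerable relation is Diophantine [15]. Hence there is an integer polynomial $Q(n_1,\dots,n_s)$ whose positive integer zeros all satisfy $n_2\ge\chi(n_1)$, and which has zeros with $\min_i n_i$ arbitrarily large. For the second property, write each auxiliary integer variable as a difference of two new variables.

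For $i=1,\dots,s$, take an oscillator (4.3) and a planar system $\dot\zeta_i=-\zeta_i+w_i$. Put $b_i=\langle|x_i|^2\rangle$ and $G=b_1\cdots b_s$, and let $\Omega$ be rotation by $\pi/2$. Minimize

$$J=\delta^2+\sum_i\langle|w_i|^2\rangle-G$$

subject to the single polynomial constraint

$$\big[G^{\deg Q}Q(b_1^{-1},\dots,b_s^{-1})\big]^2+\sum_i\Big[\big\langle|b_i(w_i-\zeta_i)-\Omega\zeta_i|^2\big\rangle+\big(\langle|w_i|^2\rangle-G^2\big)^2\Big]\le0 .$$

Feasible steady states have $w_i=\zeta_i=0$ and $G=0$, so the origin solves OSS. Here $L_{uu}(\alpha)=2\alpha_0I$, and (2.4) fails only at the abnormal multiplier $(0,1)$.

Consider an admissible $2\pi$-periodic process with $J<0$. Then $G>0$, $\zeta_i\not\equiv0$, and $b_i\dot\zeta_i=\Omega\zeta_i$. Thus the numbers $n_i=1/b_i$ are integers and form a zero of $Q$. Amplitude at most $\epsilon$ gives $n_1\ge\epsilon^{-2}$, while $-J\le G\le1/n_2$.

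Conversely, every zero with large entries gives a small process with $\delta=0$ and $J=sG^2-G<0$. Therefore

$$0<\Delta_{2\pi}(\epsilon)\le1/\chi(\lceil\epsilon^{-2}\rceil).$$

## VI. CONCLUDING REMARKS

The two generalizations in [3], convex control sets and abnormality, each admit polynomial problems whose improvement is positive but smaller than every power of the amplitude. In Theorems 4.1 and 4.2 this happens under the strengthened Legendre condition, and no choice of period avoids it.

Three questions are not settled here. Theorem 3.1 concerns a fixed period and gives no lower bound when improvement requires the period to vary with the amplitude. Corollary 4.1 does not classify curved sets whose tangent cones are polyhedral. Finally, we do not know whether every locally proper elementary problem with a semialgebraic control set has a lower bound of the form (4.2) for some $N$.

## APPENDIX A

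This Appendix proves the switching bound (compare [11], [12]) and a consequence for flows.

*Lemma A.1:* Let $F_1,\dots,F_s$ be analytic vector fields near $z_0$. There are a neighborhood $V$ of $z_0$, a time $T>0$, and an integer $N$ with the following property. Every $C^1$ curve in $V$ of duration at most $T$ that satisfies $\dot z\in\{F_1(z),\dots,F_s(z)\}$ is a concatenation of at most $N$ integral arcs of the $F_i$.

*Proof:* Call a continuous vector function *$\eta$-straight* if its interval can be cut at finitely many points so that, on each open piece, one of two things holds: the function is identically zero, or it is nowhere zero and its direction stays within $\eta$ of a fixed unit vector. We need two facts, for $\eta<1/4$.

(a) Multiplying an $\eta$-straight function by a continuous matrix function within $\eta$ of $I$ gives a $3\eta$-straight function with the same cuts.

(b) If $\dot y$ is $\eta$-straight, then $y$ is $9\eta$-straight. The new number of cuts is bounded in terms of $\eta$ and the old number.

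Fact (a) is immediate. For (b), take a piece on which the direction of $\dot y$ is within $\eta$ of $e$. Let $y^*$ be a point of the closed arc nearest the origin, and measure signed arc length $\sigma$ from it. Then

$$|y-y^*-\sigma e|\le\eta|\sigma|,\qquad (1-\eta)|\sigma|\le|y-y^*|\le2|y|.$$

Hence $|y-(y^*+\sigma e)|\le4\eta|y|$. For $\sigma\ne0$, the vectors $y$ and $y^*+\sigma e$ are nonzero and their directions differ by at most $8\eta$. On each side of $\sigma=0$, the second direction turns through at most $\pi$. Cutting at $\sigma=0$ and at $O(1/\eta)$ further points proves (b).

We now use induction on $s$, the case $s=1$ being trivial. Let $W_0$ be the vector of all differences $F_i-F_l$, $i<l$, and let $W_{i+1}$ be the derivative of $W_i$ along $F_1$. The ring of analytic germs is Noetherian. Hence, for some $d$, $W_{d+1}$ is a combination of $W_0,\dots,W_d$ with analytic matrix coefficients near $z_0$.

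Put $w_i(t)=W_i(z(t))$. Since $\dot z-F_1(z)$ is zero or, up to sign, a block of $w_0$, the vector $w=(w_0,\dots,w_d)$ satisfies $\dot w=E(t)w$. The matrix $E$ is measurable and uniformly bounded. Its superdiagonal blocks are identities, and the blocks above them vanish.

For small $T$ the fundamental matrix is close to $I$. It therefore factors as $LU$, with $L$ block lower triangular and $U$ block unit upper triangular, both Lipschitz and within $O(T)$ of $I$. Differentiation gives

$$\dot UU^{-1}=L^{-1}EL-L^{-1}\dot L.$$

The left side is strictly block upper triangular, and the right side vanishes above the superdiagonal. Thus $y=L^{-1}w=Uw(0)$ satisfies

$$\dot y_d=0,\qquad \dot y_i=L_{ii}^{-1}L_{i+1,i+1}\,y_{i+1}\quad(i<d),\qquad w_0=L_{00}y_0 .$$

Choose $\eta$ with $3\cdot27^d\eta\le1/(4s^2)$, and choose $T$ so that these matrix factors are within $\eta$ of $I$. By (a) and (b), $w_0$ is $1/(4s^2)$-straight with a uniformly bounded number of cuts.

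A piece on which $w_0\equiv0$ is a single integral arc. On any other piece, fix one time. The $s$ velocities $F_i(z)$ then have diameter at least $|w_0|/s$, so they split into two nonempty groups at mutual distance at least $|w_0|/s^2$. By straightness, the groups remain at least $|w_0|/(2s^2)>0$ apart throughout the piece. The continuous velocity $\dot z$ must stay in one group, and the induction hypothesis applies to that group. $\square$

*Lemma A.2:* Let $F$ be a locally Lipschitz vector field that, near each point, is a selection from finitely many analytic fields. Let $Z$ be a compact semialgebraic set on which $F$ is definable. Then the triples $(z(0),t,z(t))$, $0\le t\le\tau$, belonging to solutions of $\dot z=F(z)$ that stay in $Z$ on $[0,\tau]$, form a definable set.

*Proof:* Cover $Z$ by finitely many balls on which Lemma A.1 applies and on whose closures the local fields have analytic flows for a common short time. Since $F$ is bounded on $Z$, each solution is a concatenation of a bounded number of arcs of these flows. Such concatenations form a definable family, parametrized by the initial point and the durations. Staying in $Z$ and solving $\dot z=F(z)$ are first-order conditions on the parameters. $\square$

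## APPENDIX B

*Proof of Theorem 3.1:* The plan is to replace each improving process by an extremal of comparable amplitude, taken from a definable family.

Near $0$, the set $U_c$ agrees with a polyhedral cone $K$. Write $K_\rho=K\cap\{|u|\le\rho\}$ for a small fixed $\rho>0$. By (2.3), every $\tau$-periodic solution of $\dot z=Az+\phi$ or $\dot z=-A^Tz+\phi$ satisfies

$$\|z\|_\infty\le C\langle|\phi|\rangle. \tag{B.1}$$

*Step 1: A definable family.* For $\xi=(x,p,\mu,\beta)$ let

$$\mathcal H(\xi,u)=\beta|u|^2+p^Tf(x,u)+\mu^T\tilde f(x,u).$$

Let $\Sigma$ be the compact set of points $(0,\lambda(\alpha),\mu(\alpha),\beta)$ such that $\beta\ge0$, $\beta+|\alpha|=1$, and either $\alpha=0$ or $\alpha/|\alpha|\in\mathfrak M$. By (2.4), $\mathcal H_{uu}$ is positive definite on $\Sigma\times\{0\}$.

For small $\rho$ and $\xi$ near $\Sigma$, the function $\mathcal H(\xi,\cdot)$ is therefore uniformly strongly convex on $\{|u|\le\rho\}$. Its minimizer $u^*(\xi)$ over $K_\rho$ is Lipschitz in $\xi$ and vanishes on $\Sigma$. Choose a compact semialgebraic neighborhood $\Theta$ of $\Sigma$ near which these properties hold and $|u^*|<\rho$. The restriction of $u^*$ to $\Theta$ is definable.

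The point $u^*(\xi)$ lies in the relative interior of a face of $K$. It is a nondegenerate critical point of $\mathcal H(\xi,\cdot)$ on the span of that face. There are finitely many faces, so by continuity and the implicit function theorem $u^*$ is locally a selection from finitely many analytic maps. Lemma A.2 thus applies to

$$\dot x=f(x,u),\quad \dot p=-\mathcal H_x(\xi,u)^T,\quad \dot\mu=0,\quad\dot\beta=0,\quad \dot{\tilde y}=\tilde f(x,u)/\tau,\qquad u=u^*(\xi).$$

Consider the solutions with $\xi(t)\in\Theta$ on $[0,\tau]$, $x(0)=x(\tau)$, $\tilde y(0)=0$, and $y=\tilde y(\tau)$ satisfying (2.2). Let $m(\epsilon)$ be the supremum of $0$ and of the values $-g_0(y)$ over those of amplitude at most $\epsilon$. Then $m$ is definable and $m\le\Delta_\tau$.

*Step 2: Replacement.* Take an admissible process of amplitude at most $\epsilon$ and cost $J^*<0$. Minimize $\langle|u|^2\rangle$ over $\tau$-periodic relaxed processes with controls in $K_\rho$, subject to $\|x\|_\infty\le\rho$, (2.2), and $g_0(y)\le J^*$. Averages now include integration against the relaxed control.

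Relaxed controls with values in a compact set form a compact space [16], so a minimizer exists. It satisfies $\langle|u|^2\rangle\le\epsilon^2$. Since $|f-Ax|\le C(|u|+|x|^2)$ and $\rho$ is small, (B.1) gives $\|x\|_\infty+|y|\le C\epsilon$. The state bound is therefore inactive for small $\epsilon$.

The maximum principle for relaxed controls [16] gives $\beta$, $\alpha$, and a periodic $p$, not all zero, with $\beta,\alpha_0,\dots,\alpha_j\ge0$. With $\mu=g'(y)^T\alpha$, they satisfy $\dot p=-\mathcal H_x^T$, and for almost every $t$ the control is concentrated on the minimizers of $\mathcal H(\xi(t),\cdot)$ over $K_\rho$.

Applying (B.1) to $q=p-\lambda(\alpha)$ gives $\|q\|_\infty\le C\epsilon(\|q\|_\infty+|\alpha|)$. Hence

$$\|p-\lambda(\alpha)\|_\infty+|\mu-\mu(\alpha)|\le C\epsilon|\alpha|. \tag{B.2}$$

In particular $(\beta,\alpha)\ne0$, and we normalize so that $\beta+|\alpha|=1$.

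We claim that $\xi(t)\in\Theta$ for all $t$ once $\epsilon$ is small. Otherwise take a sequence of counterexamples with $\epsilon\to0$ along which $(\beta,\alpha)$ converges. By (B.2), $\xi(\cdot)$ tends uniformly to a point $\bar\xi=(0,\lambda(\bar\alpha),\mu(\bar\alpha),\bar\beta)$. Since $\langle|u|^2\rangle\le\epsilon^2$, at some time $\mathcal H(\xi(t),\cdot)$ has a minimizer of norm at most $\epsilon$. Thus $0$ minimizes $\mathcal H(\bar\xi,\cdot)$ over $K_\rho$. This implies $\bar\xi\in\Sigma$, a contradiction.

The minimizing control is consequently the ordinary control $u^*(\xi(t))$. Its oscillation is at most $C\epsilon$ by (B.2) and the bound on $x$, and its mean square is at most $\epsilon^2$. Hence $\|u\|_\infty\le C\epsilon$, and

$$m(\epsilon)\le\Delta_\tau(\epsilon)\le m(C\epsilon).$$

The result quoted from [13] now gives the theorem. The exponent satisfies $r\ge1$ because $|J|\le C\epsilon$. $\square$

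*Proof of Corollary 3.1:* Take a process of amplitude at most $\epsilon$ with $J\le-c\epsilon^r$, and apply its control to the perturbed problem. The matrix $A$ is unchanged. By (2.3) and the implicit function theorem, there is a periodic response of size $O(\epsilon)$. By (B.1), it differs from the original state by $O(\epsilon^{\nu+1})$. The cost also changes by $O(\epsilon^{\nu+1})=o(\epsilon^r)$, so it stays negative. $\square$

## APPENDIX C

Let $K$ be the cone of Theorem 4.1 or the tangent cone of $W$. In both cases it is semialgebraic.

After a linear change of control coordinates, $K$ is the product of a subspace and a pointed cone $K_0$ that has nonempty interior in its own factor. We may also arrange that any two nonzero elements of $K_0$ have positive inner product. To do so, take as first coordinate a functional positive on $K_0\setminus\{0\}$ and shrink the other coordinates. These changes alter amplitudes only by bounded factors.

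Let $P$ be the projection onto $K$ and $\psi(z)=|z-P(z)|^2$. These are positively homogeneous of degrees one and two, and

$$\nabla\psi(z)=2(z-P(z)),\qquad |w-z|^2\ge\psi(z)+|w-P(z)|^2\quad(w\in K).$$

Write $\operatorname{av}$ for the mean over $t\in[0,2\pi]$. No constant in this Appendix depends on $\tau$.

*Lemma C.1:* There are vectors $e_1,e_2,e_3$, polynomials $T_1,T_2$, and constants $c_1>0$ and $\sigma$ such that, as $b\downarrow0$,

$$I_1(b)\triangleq\operatorname{av}\psi(e_1\sin t+be_2)=T_1(b)-b^3\big(c_1\log(1/b)+O(1)\big), \tag{C.1}$$

$$I_2(b)\triangleq\operatorname{av}\psi(e_1\sin t+be_2\cos t)=T_2(b)+O(b^4), \tag{C.2}$$

$$\operatorname{av}e_3^TP(e_1\sin t+be_2\cos t)=\sigma+b^2\ell(b),\qquad \ell(b)=\log(1/b)+O(1). \tag{C.3}$$

*Proof:* We work in the span of $K_0$. The set $\mathcal O$ of vectors having positive inner product with every nonzero element of $K_0$ is open and contains $K_0\setminus\{0\}$. On $-\mathcal O$ we have $P=0$.

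A semialgebraic function on an open set is analytic on a dense open semialgebraic subset, which has finitely many components [17]. Apply this to $\psi$ on $\mathcal O\setminus K_0$.

Suppose that $\psi'''$ vanished on every component. On each, $P$ would be an affine map other than the identity. By continuity, every nonzero boundary point of $K_0$ would be fixed by one of these maps. The boundary would then lie in finitely many hyperplanes. Thus $K_0$ would be a convex union of finitely many closed polyhedra, and hence polyhedral, which is a contradiction.

We can therefore choose $e_1\in\mathcal O$, near which $\psi$ is analytic, and $e_2$ such that

$$\psi'''(e_1)[e_2,e_2,e_2]=-2e_2^TP''(e_1)[e_2,e_2]<0. \tag{C.4}$$

For $|\sin t|\ge b$, homogeneity and Taylor's theorem give

$$\psi(e_1\sin t+be_2)=\sum_{i=0}^3c_i^\pm\,b^i|\sin t|^{2-i}+O(b^4/\sin^2t),$$

where the sign is that of $\sin t$. Here $c_3^+<0$ by (C.4), and $c_3^-=0$ because $\psi$ is quadratic near $-e_1$. The remainder contributes $O(b^3)$ to the mean. On $\{|\sin t|<b\}$, the left side and the terms with $i\le2$ also contribute $O(b^3)$. The term with $i=3$ contributes $(c_3^+/\pi)b^3\log(1/b)+O(b^3)$. This proves (C.1).

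Next let $F$ be continuous and positively homogeneous of degree $n$. Put $\phi(s)=\frac14\sum F(\pm e_1\pm se_2)$, summed over all four choices of sign. The substitution $s=b\cot t$ gives

$$\operatorname{av}F(e_1\sin t+be_2\cos t)=\frac2\pi\,b^{n+1}\int_0^\infty\frac{\phi(s)\,ds}{(b^2+s^2)^{1+n/2}}. \tag{C.5}$$

In both cases below, $\phi$ is even and analytic near $0$, so $\phi(s)=\phi_0+\phi_2s^2+O(s^4)$.

For $F=\psi$, the remainder $\varrho=\phi-\phi_0-\phi_2s^2$ satisfies $|\varrho|\le C\min(s^4,s^2)$. Hence

$$\left|\int_0^\infty\frac{\varrho\,ds}{(b^2+s^2)^2}-\int_0^\infty\frac{\varrho\,ds}{s^4}\right|\le C\int_0^\infty\frac{b^2\,ds}{b^2+s^2}=O(b).$$

Thus (C.5) equals $\frac12\phi_0+\frac12\phi_2b^2+\frac2\pi b^3\int_0^\infty\varrho s^{-4}ds+O(b^4)$, which is (C.2).

For $F=e_3^TP$ we have $\phi_2=\frac14e_3^TP''(e_1)[e_2,e_2]$. By (C.4), a suitable multiple $e_3$ of $e_2$ gives $\phi_2=\pi/2$. The remainder $\phi-\phi_0-\phi_2s^2\mathbf 1_{s\le1}$ is bounded by $C\min(s^4,s)$, so it contributes $O(b^2)$ to (C.5). Finally,

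$$\int_0^\infty\frac{ds}{(b^2+s^2)^{3/2}}=\frac1{b^2},\qquad\int_0^1\frac{s^2\,ds}{(b^2+s^2)^{3/2}}=\log\frac1b+O(1),$$

and (C.3) follows. $\square$

From now on write $x_0=a(\sin\theta,\cos\theta)$ with $a\ge0$. The quantities $a^2$, $a^2\sin2\theta$, and $a^2\cos2\theta$ are polynomials in $x_0$. By (4.3), $\dot x_0$ is the sum of $(0,d_0)$ and the rotation field for which $\dot a=0$ and $\dot\theta=1$.

*Proof of Theorem 4.1:* Use two oscillators and a control $w\in K$. With $b=|x_1|^2$, define

$$z=a^2b^3(e_1\sin2\theta+be_2),\qquad \tilde f=d_0^2+d_1^2+|w-z|^2-a^4b^6T_1(b)+b^9 .$$

At a steady state $x_i=(v_i,0)$, so the cost is $|u|^2+O(|u|^3)$. Also $L_{uu}=2I$. The problem is therefore elementary.

Define

$$V(x_0,x_1)=a^4b^6\int_0^\theta\big[\psi(e_1\sin2t+be_2)-I_1(b)\big]\,dt.$$

The integral is periodic in $\theta$ and $\psi$ is $C^1$. Hence $V$ is $C^1$, with $|\nabla V|\le Cb^5$ near the origin. Along any process,

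$$\dot V=\psi(z)-a^4b^6I_1(b)+d_0V_{x_{02}}+d_1V_{x_{12}}.$$

Complete the squares in $d_0,d_1$, and use $|w-z|^2\ge\psi(z)$ and (C.1). Near the origin this gives

$$\tilde f-\dot V\ge b^9\big[1-c_1a^4\log(1/b)-Ca^4-Cb\big].$$

The right side is at least $-b$, and it is negative only if $a>0$ and $b\le\exp(-c/a^4)$. Therefore

$$\tilde f-\dot V\ge-\exp(-c/a^4), \tag{C.6}$$

where the right side means $0$ when $a=0$.

Since $\langle\dot V\rangle=0$ for every period, (C.6) gives the upper bound in (4.1). It also shows that $\langle\tilde f+a^{2\nu+2}\rangle\ge0$ for all sufficiently small periodic processes, which proves the last assertion.

For the lower bound, take circular motions with $d_0=d_1=0$, and let $w=P(z)$. Then

$$J=b^9\big[1-c_1a^4\log(1/b)+O(a^4)\big].$$

Choose $a=c\epsilon$ and $b=\exp(-2/(c_1a^4))$. For small $\epsilon$ the amplitude is at most $\epsilon$ and $J\le-b^9/2$. $\square$

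The proof of Theorem 4.2 uses an averaging estimate that holds uniformly in the period.

*Lemma C.2:* Let $\Phi$ be continuous and $2\pi$-periodic, and let $n\in\{2,4\}$. Every periodic process with $|x_0|\le1$ satisfies

$$\big|\langle a^n\Phi(\theta)\rangle-\langle a^n\rangle\operatorname{av}\Phi\big|\le C\|\Phi\|_\infty\,\delta.$$

*Proof:* The function $V=a^n\int_0^\theta(\Phi-\operatorname{av}\Phi)\,dt$ is $C^1$, with gradient at most $C\|\Phi\|_\infty$ on the unit disk. Average the identity $\dot V=a^n(\Phi-\operatorname{av}\Phi)+d_0V_{x_{02}}$ over one period. $\square$

*Proof of Theorem 4.2:*

*Step 1: Construction.* The sets $W/s$ increase to a dense subset of $K$ as $s\downarrow0$. By Dini's theorem, $\max\{\operatorname{dist}(w,W/s):w\in K,\ |w|=1\}$ tends to $0$. This function of $s$ is semialgebraic, so there is $\gamma\in(0,1]$ with

$$\operatorname{dist}(w,W)\le C|w|^{1+\gamma}\qquad(w\in K,\ |w|\le1). \tag{C.7}$$

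After subtracting a multiple of $b^4$ from $T_2$, we may assume that, for some $\kappa>0$ and all small $b\ge0$,

$$0\le I_2(b)-T_2(b)\le\kappa b^4. \tag{C.8}$$

Fix an integer $q\ge2+5/\gamma$ and put $R=N\kappa+2$.

Use oscillators $x_0,\dots,x_N$ and controls $w_1,\dots,w_N\in W$. Define

$$b_i=\langle|x_i|^2\rangle\quad(0\le i\le N),\qquad \Lambda=(b_0\cdots b_N)^q,\qquad\Gamma=b_0\Lambda .$$

For $1\le i\le N$, let $\Lambda_i$ be the monomial $\Lambda/b_i^2$, and put

$$z_i=\Lambda_ia^2(e_1\sin2\theta+b_ie_2\cos2\theta),$$

$$E_i=\langle|w_i-z_i|^2\rangle-\Lambda_i^2T_2(b_i)\langle a^4\rangle,\qquad Z_i=\langle e_3^Tw_i\rangle-\sigma\Lambda_ib_0 .$$

The cost is

$$J=\delta^2+\sum_{i=1}^NE_i+8R\sum_{i=1}^N(b_{i-1}Z_i-\Gamma)^2-R\Gamma^2. \tag{C.9}$$

Expanding the squares shows that $J$ is a polynomial $g_0$ in finitely many averages of polynomials in $(x,u)$. Its linear part is $\delta^2+\sum_i\langle|w_i|^2\rangle$, and its other terms have degree at least four. As before, the steady-state cost is $|u|^2+O(|u|^3)$ and $L_{uu}=2I$, so the problem is elementary.

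*Step 2: Upper bound.* Consider any periodic process of small amplitude at most $\epsilon$. Put $D_i=\langle|w_i-P(z_i)|^2\rangle^{1/2}$. Since $W\subset K$, Lemma C.2 together with (C.8) and (C.3) gives

$$E_i\ge D_i^2-C\Lambda_i^2\delta,\qquad |Z_i-\Gamma\ell(b_i)|\le C(D_i+\delta), \tag{C.10}$$

the second estimate holding when $b_i>0$.

Because $q\ge4$, we have $\Lambda_i^2\le b_0\Gamma$. Hence $C\sum_i\Lambda_i^2\delta\le\frac12\delta^2+R\Gamma^2$ for small $\epsilon$, and

$$J\ge\tfrac12\delta^2+\sum_iD_i^2+8R\sum_i(b_{i-1}Z_i-\Gamma)^2-2R\Gamma^2. \tag{C.11}$$

Suppose that $J<0$. By (C.11),

$$\Gamma>0,\qquad \delta+D_i\le C\Gamma,\qquad b_{i-1}Z_i>\Gamma/2 .$$

By (C.10), $Z_i=\Gamma(\log(1/b_i)+O(1))$. Since $b_{i-1}\le\epsilon^2$, it follows for small $\epsilon$ that

$$b_i\le\exp\big(-1/(3b_{i-1})\big),\qquad1\le i\le N. \tag{C.12}$$

In particular $1/(4b_i)\ge\exp(1/(4b_{i-1}))$, so $1/b_N\ge\exp_N(1/(4\epsilon^2))$. Moreover, (C.11) gives

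$$-J\le2R\Gamma^2\le\min(b_1,b_N).$$

This proves the upper bound in (4.2).

By (C.12), whenever $J<0$ we also have $-J\le\exp(-1/(3b_0))\le b_0^{\nu+1}$, provided that $\epsilon$ is small in terms of $\nu$. Thus $J+b_0^{\nu+1}\ge0$ for all small periodic processes, which proves the last assertion of the theorem.

*Step 3: Lower bound.* Let $b_0=c\epsilon^2$. The function $\ell$ is continuous and tends to infinity at $0$. We can therefore choose small $b_1,\dots,b_N$ successively so that $b_{i-1}\ell(b_i)=1$. They decrease and satisfy $1/b_i\le\exp(2/b_{i-1})$.

Take $x_i=\sqrt{b_i}\,(\sin t,\cos t)$ and $v_i=x_{i2}$, and let $w_i(t)$ be the point of $W$ nearest to $P(z_i(t))$. For suitable $c$, this $2\pi$-periodic process has amplitude at most $\epsilon$. It has $\delta=0$ and $\langle a^4\rangle=b_0^2$. By (C.7), (C.8), and (C.10),

$$E_i\le\kappa\Gamma^2+C\Lambda_i^{2+\gamma},\qquad(b_{i-1}Z_i-\Gamma)^2\le C\Lambda_i^{2+2\gamma}.$$

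The choice of $q$ gives $\Lambda_i^\gamma\le(b_0b_i)^5$, and so

$$\Lambda_i^{2+\gamma}/\Gamma^2=\Lambda_i^\gamma/(b_0^2b_i^4)\to0\qquad(\epsilon\to0).$$

Substitution in (C.9) yields $J\le(N\kappa-R+o(1))\Gamma^2\le-\Gamma^2$.

Finally, $\Gamma^2$ is at least a fixed power of $b_N$. Hence $\Gamma^{-2}\le\exp(C/b_{N-1})$ for some $C\ge3$. For small $\epsilon$ we have $C/b_i\le\exp(C/b_{i-1})$ for every $i$, so $\Gamma^{-2}\le\exp_N(C/b_0)$. This is the lower bound in (4.2). $\square$
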